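# Compound Bayes Predictors That Are Nearly Minimax on Long Sequences for Every Strongly Connected Context Machine

Claude

*Autonomous unpublished manuscript*

**Abstract—A sequence over $m$ symbols is to be guessed one term at a time, and a strongly connected machine with $S$ states assigns a context to each term. The goal is the number of correct guesses made by the best rule based on these contexts. For $n\ge CS^5$ terms, the least possible worst-case shortfall is shown to lie between $c\beta\sqrt n$ and $C\beta\sqrt n\log^2(mS)$, where $\beta$ is a combinatorial invariant of the machine and $c,C$ are absolute constants. The lower bound holds even when the sequence comes from a Markov source on the machine and only the Bayes score of that source is sought. In this range, therefore, giving up all statistical assumptions costs at most a factor $C\log^2(mS)$. The predictor splits the sequence by context, as Cover and Shenhar do, but biases each part toward a default guess computed from the machine. Using the same predictor on every part can be worse by a factor of order $S^{1/4}/\log^2S$.**

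## I. Introduction

We ask how much harder it is to predict an arbitrary sequence than to predict a Markov source. Cover and Shenhar [1] showed that the Bayes score of the empirical $k$th-order Markov structure can be approached on every binary sequence. They split the sequence into $2^k$ subsequences and apply one 0th-order predictor to each. The same device works when the contexts are the states of any finite machine. With $S$ states it falls short by $O(\sqrt{Sn})$ guesses out of $n$ [5].

Consider first the $k$th-order contexts. Fair coin tossing visits them all equally often and leaves the better guess in doubt at each. The shortfall must then be of order $\sqrt{2^kn}$, and a single source is essentially as hard as the worst sequence.

Now let the context be the number of ones since the last zero. If the next symbol is a toss-up in one context, the next context is reached only half as often. A source can therefore keep only a few busy contexts in doubt, however many states there are. The symbols being guessed also decide which contexts occur, and counting states no longer measures the difficulty.

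An arbitrary sequence seems to escape this restriction. Nature may keep one context in doubt for a while, then settle it, pass through it to a second context, and repeat. No single source behaves in this way. We show that on a machine which remembers two run lengths, this tactic forces a shortfall of order $S^{1/4}\sqrt n$ on the splitting procedure.

Our main result is that the tactic can be defeated on every strongly connected machine. Take any finite collection of closed walks through the machine. Call a state a *fork* if the walks leave it exactly twice, by two different symbols, and put

$$
\beta=\max\frac{\text{number of forks}}{\sqrt{\text{total length of the walks}}}. \tag{1}
$$

We construct a predictor whose shortfall is at most $C\log^2(mS)\,(\beta\sqrt n+S)$ on every sequence and for every $n$. For $n\ge CS^5$, no predictor can guarantee less than $c\beta\sqrt n$, even against Markov sources. On the run-length machine just mentioned, $\beta<3$.

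The reason is a structural fact. Every strongly connected machine has one fixed rule which is Bayes, for every stationary Markov source, outside a set of states whose size, weighted by the square roots of their frequencies, is at most $C\beta\log^2(mS)$. A predictor that leans toward this rule pays almost nothing at the other states.

## II. Preliminaries

Let the alphabet have $m\ge2$ symbols. A *machine* has $S$ states and moves from state $z$ to state $za$ on reading $a$. We assume throughout that it is strongly connected, that is, every state can be reached from every other. The initial state $z_1$ is known, and $z_{t+1}=z_tx_t$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless marked, and

$$
L=\log(mS).
$$

A predictor guesses $a$ at time $t$ with a probability $p_t(a)$ that depends on $z_1,x_1,\dots,x_{t-1}$. Let $n(z,a)$ be the number of $t\le n$ with $z_t=z$ and $x_t=a$. We use totals rather than proportions. The *regret* is the Bayes envelope minus the expected score,

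$$
\sum_z\max_a n(z,a)-\sum_{t=1}^n p_t(x_t). \tag{2}
$$

Let $R_n$ be the infimum over predictors of the maximum of (2) over $z_1$ and $x_1,\dots,x_n$.

A *Markov source* on the machine emits $a$ in state $z$ with probability $P(a|z)$. The corresponding statistical problem has the value

$$
B_n=\inf_{\text{predictors}}\ \sup_{P,z_1}\ E\sum_{t=1}^n\Big(\max_aP(a|z_t)-p_t(x_t)\Big). \tag{3}
$$

The envelope is at least the realized score of the Bayes rule for $P$. Hence $B_n\le R_n$.

The problem with one state was treated by Hannan [2], Blackwell [3], and Cover [4]. Feder, Merhav, and Gutman [5] obtained the bound $O(\sqrt{Sn})$ for a given binary machine. Cesa-Bianchi and Lugosi [6] derived lower bounds from fair coin tossing and found the order $\sqrt{2^kn}$ for $k$th-order rules. Koolen, Grünwald, and van Erven [7] obtained faster rates for Markov sources whose transition probabilities stay away from ties. Section VIII shows that the bound of [5] and the coin-tossing bound can both be off by powers of $S$. We know of no earlier determination, within logarithmic factors, of $R_n$ or $B_n$ for a general machine.

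Section III relates $\beta$ to the stationary frequencies of Markov sources. Section IV constructs the default rule, and Section V gives the predictor used at a single state. Sections VI and VII prove the upper and lower bounds.

## III. A Formal Description of the Difficulty of a Machine

A *flow* is an array $q(z,a)\ge0$ such that, for every state $z$,

$$
q(z):=\sum_aq(z,a)=\sum_{(y,a):\,ya=z}q(y,a).
$$

Its mass is $|q|=\sum_zq(z)$. Flows of mass one are the stationary state-symbol frequencies of Markov sources. Integer flows are the counts of finite collections of closed walks. Every flow is a nonnegative combination of simple cycles, as one sees by repeatedly subtracting a cycle from its support.

A fork of an integer flow $w$ is a state with $w(z)=2$ and $w(z,a)=w(z,b)=1$ for some $a\ne b$. Thus $\beta$ is the supremum of $\operatorname{forks}(w)/\sqrt{|w|}$ over nonzero integer flows. Since $|w|\ge2\operatorname{forks}(w)$,

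$$
\beta\le\sqrt{S/2}. \tag{4}
$$

For a general flow define

$$
\ell_q(z)=q(z)-\max_aq(z,a),\qquad F(q)=\sum_{z:\,q(z)>0}\frac{\ell_q(z)}{\sqrt{q(z)}},\qquad \Phi=\sup_{|q|=1}F(q).
$$

Here $\ell_q(z)$ measures the errors of the best guess at $z$. By homogeneity, $F(q)\le\Phi\sqrt{|q|}$.

The quantity $F$ gives credit for approximate ties, whereas a fork is an exact tie. We pass from one to the other by sampling cycles at random. Sampling one frequency class at a time is familiar from the unique coverage problem [8].

*Lemma 1:* We have $\beta\ge1/40$, the supremum defining $\beta$ is attained, and

$$
\tfrac12\le\Phi\le C\beta L. \tag{5}
$$

*Proof:* Let $|q|=1$ and $u>0$. Write $q=\sum_\Gamma v_\Gamma 1_\Gamma$, where $\Gamma$ runs over simple cycles. Take independent Poisson variables $N_\Gamma$ with means $v_\Gamma/u$, and form the integer flow $W=\sum_\Gamma N_\Gamma1_\Gamma$. Then $E|W|=1/u$, so

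$$
E\operatorname{forks}(W)\le\beta E\sqrt{|W|}\le\beta/\sqrt u.
$$

A simple cycle leaves a state by at most one symbol. For fixed $z$, the variables $W(z,a)$ are therefore independent Poisson variables with means $\lambda_a=q(z,a)/u$. With $\lambda=\sum_a\lambda_a$, the probability that $z$ is a fork is

$$
e^{-\lambda}\sum_{a<b}\lambda_a\lambda_b\ \ge\ \tfrac12\lambda e^{-\lambda}\big(\lambda-\max_a\lambda_a\big).
$$

This is at least $e^{-2}\ell_q(z)/u$ when $1<\lambda\le2$. Hence

$$
\sum_{z:\,u<q(z)\le2u}\ell_q(z)\le8\beta\sqrt u. \tag{6}
$$

Each dyadic class of states thus contributes at most $8\beta$ to $F(q)$. The states with $q(z)\le S^{-2}$ together contribute at most 1. Consequently $\Phi\le8\beta\lceil2\log_2S\rceil+1$.

Now let $q$ be the stationary flow of independent uniform symbols, for which $\ell_q(z)\ge q(z)/2$. Then $F(q)\ge\frac12\sum_z\sqrt{q(z)}\ge\frac12$. Summing (6) over $u=2^{-j}$, $j\ge1$, gives $1\le16\beta\sum_{j\ge1}2^{-j/2}<40\beta$. This proves (5) and the lower bound on $\beta$. A flow has at most $S$ forks, so only flows with $|w|\le(40S)^2$ matter in (1), and the supremum is attained. ∎

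## IV. A Default Rule

A *rule* $\sigma$ assigns a guess $\sigma(z)$ to each state. For a flow $q$, let

$$
D_\sigma(q)=\{z:\ q(z,\sigma(z))<\max_aq(z,a)\}
$$

be the set of states where the rule is not Bayes. We want one rule for which this set is always small.

The main observation is that if two flows prefer different guesses at a state, then a suitable mixture of them is nearly tied there. The number of near ties is limited by $\Phi$. To select the rule, we use a no-regret method as a game solver, as in [9], taking for the method projected gradient ascent [10].

*Lemma 2:* There is a rule $\sigma$, obtained from $2mS^3$ projected gradient steps on the polytope of unit flows, such that every flow $q$ satisfies

$$
\sum_{z\in D_\sigma(q)}\sqrt{q(z)}\le C\Phi L\sqrt{|q|} \tag{7}
$$

and

$$
\sum_{z\in D_\sigma(q)}\sqrt{\ell_q(z)}\le C\Phi\sqrt{L|q|}. \tag{8}
$$

*Proof:* We may assume $|q|=1$. For any flow $f$, let $\sigma_f(z)$ be the first symbol that maximizes $f(z,\cdot)$. For a unit flow $f$, define the linear function

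$$
H_f(q)=\sum_z\frac{q(z)-q(z,\sigma_f(z))}{\sqrt{f(z)+S^{-2}}}.
$$

Note that $H_f(f)\le F(f)\le\Phi$. We first show that

$$
\sum_{z:\,\sigma_f(z)\ne\sigma_q(z)}\sqrt{q(z)}\ \le\ 1+3H_f(q)+5(1+2\log_2S)\,\Phi. \tag{9}
$$

Divide the states on the left into three groups.

i) The states with $q(z)\le S^{-2}$ contribute at most 1.

ii) Suppose $q(z)>S^{-2}$ and $q(z)\ge f(z)$. Since $\sigma_f(z)\ne\sigma_q(z)$, we have $q(z,\sigma_f(z))\le q(z)/2$. The term of $H_f(q)$ at $z$ is then at least $(q(z)/2)/\sqrt{2q(z)}\ge\sqrt{q(z)}/3$. These states contribute at most $3H_f(q)$.

iii) Suppose $S^{-2}<q(z)<f(z)$. There is an integer $j$, with $0\le j<2\log_2S$, such that $q(z)\le2^{-j}f(z)<2q(z)$. Put $q'=q+2^{-j}f$. Every symbol differs from at least one of $\sigma_q(z)$ and $\sigma_f(z)$, so it misses at least half of $q(z)$ or at least half of $2^{-j}f(z)$. Hence

$$
\ell_{q'}(z)\ge q(z)/2,\qquad q'(z)\le3q(z).
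$$

The states with a given $j$ therefore contribute at most $2\sqrt3\,F(q')\le2\sqrt6\,\Phi<5\Phi$. This proves (9).

Next let $\alpha=1/(mS^3)$ and $I=2mS^3$. Start from any unit flow $f_1$, and let $f_{i+1}$ be the Euclidean projection of $f_i+\alpha\nabla H_{f_i}$ onto the unit flows. The $mS$ coefficients of $H_{f_i}$ lie in $[0,S]$, so

$$
\|f_{i+1}-q\|^2\le\|f_i-q\|^2-2\alpha\big(H_{f_i}(q)-H_{f_i}(f_i)\big)+\alpha^2mS^3.
$$

Summing, and using $\|f_1-q\|^2\le2$, we obtain for every unit flow $q$

$$
\frac1I\sum_{i=1}^IH_{f_i}(q)\le\Phi+1. \tag{10}
$$

Let $\sigma(z)$ be a most frequent symbol in the list $\sigma_{f_1}(z),\dots,\sigma_{f_I}(z)$. If $z\in D_\sigma(q)$, then $\sigma_q(z)\ne\sigma(z)$, so $\sigma_q(z)$ occupies at most half of the list. The left side of (7) is thus at most twice the average of the left side of (9) over $f=f_1,\dots,f_I$. Now (7) follows from (10) and $\Phi\ge\frac12$.

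Finally, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{z\in D_\sigma(q)}\sqrt{\ell_q(z)}\Big)^2\le F(q)\sum_{z\in D_\sigma(q)}\sqrt{q(z)},
$$

which yields (8). ∎

## V. A Biased Predictor for One State

It is known that a predictor can have almost no regret to one favored guess, at a logarithmic cost in its regret to the others [11]–[13]. The version we need combines the weighting of Gaillard, Stoltz, and van Erven [14] with a mixture over learning rates, as in [15]. We include the short proof, but claim no novelty for it.

*Lemma 3:* Given $N\ge4$ and a default symbol $a_0$, there is a 0th-order predictor with the following property. On a sequence of length $\nu\le N$, let $\rho_a$ be the number of $a$'s minus the expected score, and let $\ell_a$ be the number of terms different from $a$. Then

$$
\rho_{a_0}\le\frac{\sqrt N}S+\frac\nu{\sqrt N}, \tag{11}
$$

and, for every symbol $a$,

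$$
\rho_a\le12\sqrt{L\ell_a}+8L+\frac{4L\sqrt N}S. \tag{12}
$$

*Proof:* We keep a list of items $i$, each with a symbol $a_i$, a rate $\eta_i\le\frac12$, and an initial weight $\pi_i$. Item 0 has symbol $a_0$, rate $1/\sqrt N$, and weight $1-1/(2S)$. The remaining weight is divided equally among all pairs consisting of a symbol and one of the rates

$$
\min\{1/2,\ 2^j/\sqrt N\},\qquad0\le j\le\lceil\log_2S\rceil.
$$

Then $\log(1/\pi_0)\le1/S$, and $\log(1/\pi_i)\le\log(2mS^2)\le2L$ for the other items.

With current weights $w_i$, guess $a$ with probability $p(a)$ proportional to $\sum_{i:\,a_i=a}\eta_iw_i$. On observing $x$, put $r_a=1\{x=a\}-p(x)$ and multiply each $w_i$ by $1+\eta_ir_{a_i}$.

Since $\sum_i\eta_iw_ir_{a_i}=0$, the weights always sum to one. Using $w_i\le1$ and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we find

$$
\rho_{a_i}\le\frac{\log(1/\pi_i)}{\eta_i}+\eta_i\sum r_{a_i}^2,
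$$

where the sum is over time. Item 0 gives (11).

Because $r_a<0$ only when $x\ne a$, we have $\sum r_a^2\le\sum|r_a|\le\rho_a+2\ell_a$. Hence $\rho_a\le4L/\eta+4\eta\ell_a$ for every listed rate $\eta$.

If some listed rate is at least $\sqrt{L/\ell_a}$, the smallest such rate is at most $2\sqrt{L/\ell_a}$, and it gives $\rho_a\le12\sqrt{L\ell_a}$. Otherwise, or if $\ell_a=0$, use the largest rate. It satisfies $1/\eta\le2+\sqrt N/S$ and $\eta\ell_a\le\sqrt{L\ell_a}$. In both cases (12) holds. ∎

## VI. Finite-State Predictor

Compute the rule $\sigma$ of Lemma 2. Divide time into blocks of lengths $n_i=2^iS$, $i=0,1,\dots$. During block $i$, run at each state $z$ a fresh copy of the predictor of Lemma 3, with $N=4n_i$ and default $\sigma(z)$. This procedure does not need to know $n$.

*Theorem 1:* For every strongly connected machine, every initial state, every sequence, and every $n$, the regret of this predictor is at most

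$$
C\log^2(mS)\,\big(\beta\sqrt n+S\big). \tag{13}
$$

*Proof:* Consider the part of block $i$ that has been played by time $n$. Extend it by fewer than $S$ fictitious symbols, so that the machine returns to the state in which the block began. The extension lowers the regret by at most $S$. The counts of the extended block form a flow $q$ with $|q|\le N$.

Apply (11) at the states outside $D_\sigma(q)$, where the default is a best guess. Apply (12) to a best guess at the remaining states. By (8) and $\Phi\ge\frac12$, the regret in the block is at most

$$
S+2\sqrt N+12\sqrt L\sum_{z\in D_\sigma(q)}\sqrt{\ell_q(z)}+8SL+4L\sqrt N\ \le\ CL\big(\Phi\sqrt{n_i}+S\big).
$$

The envelope of the whole sequence is at most the sum of the envelopes of its blocks. Every block begun by time $n$ has $n_i\le n+S$. The total regret is therefore at most

$$
CL\Phi\sqrt{n+S}+CLS\big(1+\log(1+n/S)\big).
$$

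Now $\Phi\le C\beta L$ by (5), and $\beta\sqrt S\le S$ by (4). Also

$$
S\log(1+n/S)\le S\log S+S\log(1+n/S^2)\le SL+2\sqrt n.
$$

Since $\beta\ge1/40$, we obtain (13). ∎

## VII. A Converse for Markov Sources

We turn an optimal collection of walks into a source, and hide a small bias at each fork. This is Assouad's method [16]. The point needing care is that the biases also change which states are visited.

We use the Markov chain tree theorem [17]. For an irreducible chain, the stationary probability of $z$ is proportional to a sum over the spanning trees directed toward $z$, each tree contributing the product of its $S-1$ transition probabilities. Thus, if every transition probability is multiplied by a factor in $[e^{-\theta},e^\theta]$, every stationary state-symbol frequency is multiplied by a factor in $[e^{-2S\theta},e^{2S\theta}]$. Perturbation bounds of this kind appear in O'Cinneide [18].

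*Theorem 2:* For every strongly connected machine and every $n\ge CS^5$,

$$
c\beta\sqrt n\ \le\ B_n\ \le\ R_n\ \le\ C\beta\sqrt n\,\log^2(mS). \tag{14}
$$

*Proof:* The upper bound follows from Theorem 1. For the lower bound, let $w$ attain $\beta$, let $A$ be its set of forks, and put $M=|w|$. Then $|A|=\beta\sqrt M$ and $M\le1600S^2$. We may therefore assume $n\ge3200S^3M$. Set

$$
K=100S^2,\qquad T=\Big\lfloor\frac n{16M}\Big\rfloor,\qquad\delta=\frac1{20\sqrt T}\le\frac1{100S}.
$$

*The sources.* Join at most $S$ simple paths to form a nonempty closed walk through all the states. Its flow $w_0$ has $1\le w_0(z)\le S$. Put $q=Kw+w_0$, so that $|q|\le2KM$. The source $P_0(a|z)=q(z,a)/q(z)$ is irreducible and has stationary flow $q/|q|$.

At a fork $z$ with symbols $a_z,b_z$, both $q(z,a_z)$ and $q(z,b_z)$ lie in $[K,K+S]$. Moreover,

$$
s_z:=P_0(a_z|z)+P_0(b_z|z)\ge0.99.
$$

For $\epsilon\in\{-1,1\}^A$, obtain $P_\epsilon$ from $P_0$ by setting

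$$
P_\epsilon(a_z|z)=\frac{s_z(1+\epsilon_z\delta)}2,\qquad P_\epsilon(b_z|z)=\frac{s_z(1-\epsilon_z\delta)}2,\qquad z\in A.
$$

This changes each probability by a factor within $e^{\pm1/(40S)}$, so the stationary frequencies change by less than a factor of 2. Under $P_\epsilon$, every transition in the support has frequency at least $1/(4KM)$, and every fork has frequency at least $1/(2M)$.

*Visits to a fork.* Mean recurrence times are the reciprocals of stationary frequencies. The mean time between visits to a fork is thus at most $2M$.

If $y\to y'$ is a transition in the support, the chain must travel from $y'$ to $y$ between two uses of it. The mean time from $y'$ to $y$ is therefore at most $4KM$. Applying this backward along a simple path from a fork $z$ to $z_1$, we see that the mean time to reach $z$ from $z_1$ is at most $4KMS$.

The $T$th visit to $z$ consequently occurs at a mean time of at most $400S^3M+2MT\le n/4$. By Markov's inequality, it occurs by time $n$ with probability at least $3/4$.

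*Uncertainty at a fork.* Choose $\epsilon$ uniformly. The likelihood of the past factors over the states. The posterior odds for $\epsilon_z$ are therefore $\big((1+\delta)/(1-\delta)\big)^{\Delta_z}$, where $\Delta_z$ is the number of $a_z$'s minus the number of $b_z$'s so far emitted at $z$. While $|\Delta_z|\le5\sqrt T$, these odds lie between $1/2$ and $2$.

Any guess other than the Bayes guess at $z$ loses at least $s_z\delta$ in probability of success. Each visit with $|\Delta_z|\le5\sqrt T$ thus contributes at least $s_z\delta/3$, conditionally on the past, to the expectation in (3).

Given $\epsilon$, the symbols emitted on successive visits to $z$ are independent and identically distributed. Over the first $T$ visits, the mean of $\Delta_z$ stays within $\delta T=\sqrt T/20$ of zero. By Kolmogorov's inequality, $|\Delta_z|\le5\sqrt T$ throughout these visits with probability at least $15/16$.

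With probability greater than $1/2$, this event occurs and the $T$ visits are completed by time $n$. Each fork therefore contributes at least $Ts_z\delta/6\ge\sqrt T/125$. All other steps contribute nonnegative amounts in expectation. Hence

$$
B_n\ge\frac{|A|\sqrt T}{125}=\frac{\beta\sqrt{MT}}{125}\ge c\beta\sqrt n.\qquad∎
$$

## VIII. Run-Length Contexts

For $k$th-order contexts, let each state emit its oldest symbol once, and the cyclically next symbol once. This is a flow in which every state is a fork, so $\beta=\sqrt{S/2}$. On these machines the splitting procedure already has the correct order, and our bounds add nothing. The situation is different for other natural machines.

Let $\mathcal M_{r,d}$, with $r\ge1$ and $d\ge2$, be the binary machine that remembers the lengths of the last $r$ completed runs of ones and of the current run. Runs may be empty, and lengths are capped at $d$. Its states are $(i_1,\dots,i_r;j)$, so $S=(d+1)^{r+1}$. A one replaces $j$ by $\min(j+1,d)$, and a zero leads to $(i_2,\dots,i_r,j;0)$. The states with a common $(i_1,\dots,i_r)$ form a *row*.

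*Lemma 4:* For $\mathcal M_{r,d}$,

$$
\sqrt{d^{\,r-1}/2}\ \le\ \beta\ \le\ \sqrt{8(d+1)^{r-1}}. \tag{15}
$$

*Proof:* From each row in $\{0,\dots,d-1\}^r$, emit one run of length $i_1$ and one of length $i_1+1$ modulo $d$. Each such row is entered twice, so this is a flow. It has $d^r$ forks and mass at most $2d^{r+1}$, which gives the lower bound.

In any integer flow, at most one unit continues along a row after a fork with $j<d$. A row thus has at most two forks, counting a possible one at $j=d$. A row with a fork must be entered at $j=0$, and the run that leads into it has at least $i_r+1$ symbols, including its final zero. There are $(d+1)^{r-1}$ rows for each value of $i_r$. If $v$ rows have forks, the mass is therefore at least $v^2/(2(d+1)^{r-1})$. This gives the upper bound. ∎

For fixed $r$ and $n\ge CS^5$, the coefficient of $\sqrt n$ in $R_n$ is thus $d^{(r-1)/2}$, within logarithmic factors. Counting states gives $d^{(r+1)/2}$. Fair coin tossing gives a coefficient that is bounded in $d$, because the square roots of its stationary probabilities sum to less than $4^{r+1}$.

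We now show that the loss lies partly in the procedure, and not only in its analysis. Call a predictor *uniformly split* if it applies one and the same 0th-order predictor to the subsequence at every state. That predictor is arbitrary, and may depend on $n$ and $d$.

*Theorem 3:* Let $d$ be even and $n\ge Cd^4$. Every uniformly split predictor has worst-case regret at least $cS^{1/4}\sqrt n$, either on $\mathcal M_{1,d}$ or on the machine obtained from it by exchanging 0 and 1. On both machines, the predictor of Theorem 1 has regret at most $C\sqrt n\log^2S$.

*Proof:* The last assertion follows from (13) and (15). For the first, put $d=2h$ and $T=\lfloor n/(6h^3)\rfloor$.

On $T-1$ fair coin tosses, the 0th-order predictor has mean score $(T-1)/2$, while the majority symbol has mean count at least $(T-1)/2+c\sqrt T$. So there are a word and a symbol whose count exceeds the score on that word by $c\sqrt T$. By exchanging the symbols if necessary, assume this symbol is 1.

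Append a zero to obtain a word $y$ of length $T$. On $y$, followed by any number of ones, the regret is at least $c\sqrt T-1$.

We define a sequence by prescribing what each state emits on its successive visits.

i) Each *test state* $(i;j)$, with $i,j<h$, emits $y$ and then ones forever.

ii) For $i<h$, the states $(i;j)$ with $h\le j<h+i$ emit ones, and $(i;h+i)$ emits zeros.

iii) For $i<h$, the states $(h+i;j)$ with $j<i$ emit ones, and $(h+i;i)$ emits zeros.

A trip from $(i;0)$, $i<h$, takes at most $3h$ steps and ends in one of two ways. A test state $(i;j)$ may emit a zero, which leads to $(j;0)$; call this an *exit*. Otherwise the trip passes all the test states in the row and returns to $(i;0)$ by ii) and iii).

Start at $(h-1;0)$. If $y$ has $Z$ zeros, each row $i<h$ has $hZ$ exits and can be entered by at most $hZ$ exits. The walk eventually settles in a row whose exits are all used. This must be the starting row, since any other row would have been entered by $hZ+1$ exits. (This is the usual Euler tour argument [19].)

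The starting row has then been entered by all $hZ$ possible exits. Since $y$ ends in zero, every state $(i;h-1)$ has emitted all of $y$. So has every earlier state in its row, having been visited at least as often.

A row has unused exits only while its last test state has not finished $y$. Up to the last exit, there are thus at most $h^2T$ exits and $hT$ other trips. These take at most $6h^3T\le n$ steps.

At time $n$, each of the $h^2$ test states contributes regret at least $c\sqrt T-1$. Every other state has a constant subsequence and contributes nonnegative regret. The total is at least $c\sqrt{hn}$, and $S=(2h+1)^2$. ∎

## IX. Remarks

Theorem 2 gives a quantitative form of the robustness emphasized in [1]. On any strongly connected machine, and for $n\ge CS^5$, a guarantee for all sequences costs at most $C\log^2(mS)$ times the best guarantee for Markov sources. Theorem 3 shows that this conclusion cannot be reached by treating all the contexts alike.

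Some logarithmic factor is unavoidable in a formula based on $\beta$. On $\mathcal M_{1,d}$, let $G=\lfloor\log_2d\rfloor-1$. For $1\le g\le G$, apply the construction of Lemma 4 cyclically to the run lengths in $[2^g,2^{g+1})$. This gives flows $w_g$ on disjoint sets of rows, with $2^g$ forks and mass at most $4^{g+1}$.

Let $q$ be the sum of $\sum_g4^{-g}w_g$ and the unit flow of fair coin tossing. The corresponding source is irreducible and is exactly tied at all these forks. By the central limit theorem, each of them contributes asymptotically $\sqrt{nq(z)/(2\pi|q|)}$ to the expected regret. Summing gives $\liminf_n R_n/\sqrt n\ge c\sqrt{\log d}$, although $\beta<3$.

We have not determined whether $R_n/B_n$ is bounded by an absolute constant. The condition $n\ge CS^5$ has not been optimized, and we have treated only the score that counts correct guesses.

## References

[1] T. M. Cover and A. Shenhar, "Compound Bayes predictors for sequences with apparent Markov structure," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, pp. 421–424, 1977.

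[2] J. Hannan, "Approximation to Bayes risk in repeated play," *Contributions to the Theory of Games*, vol. III, pp. 97–139, Princeton, 1957.

[3] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[4] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Trans. Fourth Prague Conf. Information Theory*, pp. 263–272, 1967.

[5] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

[6] N. Cesa-Bianchi and G. Lugosi, "On prediction of individual sequences," *Ann. Statist.*, vol. 27, pp. 1865–1895, 1999.

[7] W. M. Koolen, P. Grünwald, and T. van Erven, "Combining adversarial guarantees and stochastic fast rates in online learning," *Proc. NIPS*, 2016.

[8] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM J. Comput.*, vol. 38, pp. 1464–1483, 2008.

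[9] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, vol. 29, pp. 79–103, 1999.

[10] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *Proc. ICML*, 2003.

[11] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, "Regret to the best vs. regret to the average," *Machine Learning*, vol. 72, pp. 21–37, 2008.

[12] M. Kapralov and R. Panigrahy, "Prediction strategies without loss," *Proc. NIPS*, 2011.

[13] A. Sani, G. Neu, and A. Lazaric, "Exploiting easy data in online optimization," *Proc. NIPS*, 2014.

[14] P. Gaillard, G. Stoltz, and T. van Erven, "A second-order bound with excess losses," *Proc. COLT*, 2014.

[15] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," *Proc. COLT*, 2015.

[16] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris*, vol. 296, pp. 1021–1024, 1983.

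[17] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statist. Probab. Lett.*, vol. 8, pp. 189–192, 1989.

[18] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, pp. 109–120, 1993.

[19] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, pp. 203–217, 1951.
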